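# Optimal Rates for Learning a Game from No-Regret Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who can pay the players of an unknown game and send them signals can infer their utilities, even if she knows only that they have low regret. Zhang, Lin, Chen and Sandholm (2025) showed that polynomially many rounds suffice, and asked for the polynomial gaps between their upper and lower bounds to be closed. This paper closes them. Consider $n$ agents, $M$ action profiles and regret at most $C\sqrt T$. For small $\varepsilon$, learning the game to precision $\varepsilon$ takes $\Theta(n^2M^2C^2/\varepsilon^2)$ rounds and a total payment of $\Theta(n^3M^2C^2/\varepsilon^2)$. For every $\varepsilon\le1/5$, the number of rounds is determined up to a factor $O(\log^2M)$. We also show that games with $d$ linear parameters can be learned in a number of rounds polynomial in $d$ and in the total number of actions. The resulting cubic dependence on $d$ is optimal for deterministic principals.

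## 1 Introduction

Platforms and regulators set incentives for populations of learning algorithms whose objectives they cannot inspect. Before a subsidy can be chosen, those objectives must be measured through behavior. The behavior of a learner is weak evidence, however. A no-regret algorithm may make many mistakes, and those mistakes may all point towards the same wrong utility function.

Zhang, Lin, Chen and Sandholm (2025) formalized this measurement problem. They proved that the number of rounds needed to learn a game lies between

$$
\max\Big\{\tilde\Omega(nM)\log\frac1\varepsilon,\ \frac{C^2}{4\varepsilon^2}\Big\}
\qquad\text{and}\qquad
\frac{\mathrm{poly}(M,C)}{\varepsilon^2}.
$$

For one agent with $m$ actions, their upper bound is $O((m^3+C^2m^2)/\varepsilon^2)$. Closing the polynomial gaps is the open question of their Section 4.3. In particular, their bounds do not say whether the price of precision must grow with the size of the game at all.

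We find that it must, and we determine how. Let $R$ be the regret that an agent may incur. She can overstate one entry of her utility table by $\varepsilon$ until she has played the corresponding profile about $R/\varepsilon$ times while nearly indifferent. There are $nM$ entries. The principal might hope to test all $n$ agents in the same round, but when actions are complements, the agents can ensure that at most two of them are nearly indifferent at a time. Hence $T\gtrsim nMR/\varepsilon$. A batched search attains this bound, and substituting $R=C\sqrt T$ gives the rate.

The paper thus gives (i) the optimal number of rounds and the optimal total payment, (ii) a lower bound of order $M^2C^2/\varepsilon^2$ that holds around every game with utilities bounded away from zero, even for independent learners, and (iii) an algorithm for succinct games, with a matching lower bound for deterministic principals.

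## 2 Related Work

Inverse game theory recovers utilities from observed equilibria (Kuleshov and Schrijvers, 2015). Work on steering assumes known utilities and uses payments to lead no-regret learners to a chosen equilibrium (Zhang et al., 2024). Zhang, Lin, Chen and Sandholm (2025) connect the two questions, and we adopt their model. We also borrow their device of holding the other agents in place with paid recommendations. Yorulmaz and Başar (2026) study learning and steering in normal-form and extensive-form games, giving each player a new context in each epoch.

A second strand estimates transfers by binary search over batches of rounds. Haghtalab et al. (2022) use this technique against non-myopic agents, and Scheid et al. (2024) use it against a no-regret agent. Zhang, Lin, Chen and Sandholm note that a new signal for each step would allow such a search for one agent, at the price of a logarithmic factor. Our algorithm follows this route. Geometric batch lengths remove the logarithm, and an amortized count of spoiled batches controls the mistakes of the other agents. It uses $O(M\log(2/\varepsilon))$ signals per agent, whereas their algorithm uses $m_i+1$. The model places no limit on signals, and neither do our lower bounds.

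Our lower bounds develop the observation behind their $C^2/(4\varepsilon^2)$ bound, that regret can conceal a small change in utility. The hard instance is a potential game (Monderer and Shapley, 1996). The obstacle it creates is related to the one met when contracting with complementary agents who may coordinate on an unwanted equilibrium (Winter, 2004). For succinct games we use volumetric spanners (Hazan and Karnin, 2016), obtained by a determinant exchange argument as in Bhaskara et al. (2023), and the Gaussian method of Gluskin (1989).

## 3 Learning a Normal-Form Game with Payments

### 3.1 Setting

There are $n\ge1$ agents. Agent $i$ has actions $A_i=\{0,\dots,m_i-1\}$, with $m_i\ge2$. Write $A=\prod_iA_i$, $M=|A|$ and $m=\max_im_i$. The utilities $U_i:A\to[0,1]$ are unknown to the principal, and are extended multilinearly to mixed strategies. Fix a horizon $T$, a precision $\varepsilon\in(0,1)$ and a payment cap $B\ge2$.

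In round $t$, the principal chooses payment functions $P_i^t:A_i\to[0,B]$ and signals $s_i^t$ from a countable set. She may randomize, using any distribution that depends on the past. The agents receive their signals and choose mixed strategies $x_i^t$ without seeing the current payments. The principal observes $x^t$ and pays $\langle P_i^t,x_i^t\rangle$ to agent $i$. We write $x^t(a)=\prod_ix_i^t(a_i)$.

**Objective.** Behavior reveals only differences between an agent's own actions. An output $\hat U$ is therefore called *$\varepsilon$-accurate* if there are functions $W_i$ such that

$$
|U_i(a)+W_i(a_{-i})-\hat U_i(a)|\le\varepsilon\qquad\text{for all }i\text{ and }a.
$$

A *comparison* is a pair $c=(i,a)$ with $a_i\neq0$, and its value is

$$
\Delta_c(U)=U_i(a)-U_i(0,a_{-i}).
$$

Estimates of all comparisons within $\varepsilon$ give an $\varepsilon$-accurate output, by setting $\hat U_i(0,a_{-i})=0$. Conversely, an $\varepsilon$-accurate output determines every comparison within $2\varepsilon$.

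### 3.2 Agents' Behavior

The regret of agent $i$ under signal $s$ at time $t$ is

$$
\mathrm{Reg}^U_i(t,s)=\max_{b\in A_i}\sum_{r\le t:\ s_i^r=s}\Big[U_i(b,x_{-i}^r)-U_i(x^r)+\langle P_i^r,e_b-x_i^r\rangle\Big],
$$

where $e_b$ is the point mass at $b$. The only assumption on the agents is that, for a known $R\ge1$,

$$
\mathrm{Reg}^U_i(t,s)\le R\qquad\text{for all }i,\ s\text{ and }t\le T. \tag{1}
$$

Zhang, Lin, Chen and Sandholm take $R=C\sqrt T$, and explicitly allow the agents to choose their strategies jointly.

**Definition 1.** A *behavior* is a rule giving $x^t$ as a function of the earlier rounds and the current signals. It is *admissible for $U$* if (1) holds for every sequence of payments and signals. A principal *learns* a class of games if, for every game in the class and every behavior admissible for it, her output is $\varepsilon$-accurate with probability at least $2/3$.

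Our algorithms do more than this. They are deterministic and succeed on every play that satisfies (1). They therefore also cover randomized agents who reveal only pure actions, on the event that (1) holds for those actions.

For the lower bounds we assume

$$
R\ge20B\sqrt{T\ln m}. \tag{2}
$$

This is the usual order of worst-case regret. By *running Hedge* we mean running a separate copy of exponential weights for each signal, tuned to the horizon $T$. Its regret on any sequence of at most $T$ payoff vectors in $[0,B+1]^{m_i}$ is at most $H=(B+1)\sqrt{(T\ln m)/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Under (2),

$$
H\le R/16\qquad\text{and}\qquad B\le R/16. \tag{3}
$$

**Lemma 1 (Imitation).** *Assume (2), and fix a principal. Let $U$ and $U'$ be games in which some comparison differs by more than $4\varepsilon$. Suppose that under some behavior $\pi$, with probability greater than $2/3$, all regrets stay at most $R/2$ in both games. Then the principal does not learn $\{U,U'\}$.*

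*Proof.* For $V\in\{U,U'\}$, define a behavior $\pi^V$ as follows. Each agent follows $\pi$ until one of her regrets in $V$ exceeds $R/2$. From the next round on, she runs Hedge afresh for $V$. Her regret never exceeds $R/2+(B+1)+H\le R$, so $\pi^V$ is admissible for $V$.

Run $\pi$, $\pi^U$ and $\pi^{U'}$ with the same randomness for the principal. On the event in the statement, the three plays and outputs coincide. No output is $\varepsilon$-accurate for both games. The two failure probabilities therefore sum to more than $2/3$. ∎

### 3.3 Principal's Search Algorithm

The algorithm receives a list of comparisons and a precision $\gamma\in(0,1)$, and treats the comparisons one at a time. Each agent has one *standing signal* for each of her actions, reused throughout the run.

For the comparison $(i,a)$, start with $[l,u]=[-1,1]$. While the width $w=u-l$ exceeds $2\gamma$, set $\tau=(l+u)/2$ and perform the following two phases. Then return the midpoint.

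**Phase 1: Testing a Price.** Run a batch of $L=\lfloor24R/w\rfloor+1$ rounds. Each agent $j\ne i$ receives her standing signal for $a_j$, and is paid $2$ for $a_j$ and nothing otherwise. Agent $i$ receives a signal used only in this batch. Her payments are

$$
P_i(a_i)=2-\max(\tau,0),\qquad P_i(0)=2-\max(-\tau,0),
$$

and zero for every other action.

**Phase 2: Updating the Interval.** Compute the disobedience of the other agents over the batch,

$$
D=\sum_t\sum_{j\ne i}\big(1-x_j^t(a_j)\big).
$$

If $D>R$, discard the batch and keep the interval. Otherwise, set $u=\tau+w/4$ if $\sum_tx_i^t(0)\ge L/2$, and set $l=\tau-w/4$ if not.

**Proposition 1.** *On every play satisfying (1), the algorithm estimates $q$ comparisons within $\gamma$ in at most*

$$
\Big(52q+13\sum_im_i\Big)\frac R\gamma
$$

*rounds, provided that $T$ is at least this number. It pays at most $2n$ per round.*

### 3.4 Main Result

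Proposition 1 and the next theorem are proved in the Appendix.

**Theorem 1 (Cost of Learning a Game).**

*(a) If $T\ge65nMR/\varepsilon$, the algorithm learns the class of all games, with total payment at most $130n^2MR/\varepsilon$.*

*(b) Assume (2), and let $U$ be any game with $U_1\ge5\varepsilon$. If $T<MR/(60\varepsilon)$, no principal learns the class consisting of $U$ and the games that differ from it in one entry.*

*(c) Assume (2) and $\varepsilon\le1/(80nm^2)$. If a principal learns the class of all games, then*

$$
T\ge\frac{nMR}{320\,\varepsilon}.
$$

*Moreover, for some game and admissible behavior, her expected total payment is at least $n^2MR/(10240\,\varepsilon)$.*

The agents used in part (b) learn independently of each other. Those used in part (c) coordinate.

**Corollary 1.** *Let $R=C\sqrt T$ with $C\ge20B\sqrt{\ln m}$, and let $T^\star$ be the least horizon at which all games can be learned. For $\varepsilon\le1/(80nm^2)$,*

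$$
\Big(\frac{nMC}{320\,\varepsilon}\Big)^2\le T^\star\le\Big\lceil\Big(\frac{65\,nMC}{\varepsilon}\Big)^2\Big\rceil,
$$

*and the least worst-case expected payment, over all horizons, is $\Theta(n^3M^2C^2/\varepsilon^2)$. For every $\varepsilon\le1/5$, the same upper bound on $T^\star$ holds, and $T^\star\ge(MC/(60\varepsilon))^2$.*

*Proof.* Substitute $R=C\sqrt T$ in Theorem 1 and solve for $T$. For the lower bound on payments, insert $R\ge nMC^2/(320\varepsilon)$ in part (c). ∎

Since $n\le\log_2M$, no polynomial gap remains for any $\varepsilon\le1/5$. For one agent, the rate is $\Theta(m^2C^2/\varepsilon^2)$.

## 4 Games with Few Parameters

The number of profiles is exponential in $n$. Structure removes this dependence, although the cost per parameter can be higher than in a full table.

### 4.1 Linear Classes

A class of games is *linear of dimension $d$* if there are known vectors $\phi_c\in\mathbb R^d$ such that each game in the class satisfies

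$$
\Delta_c(U)=\langle\phi_c,\theta\rangle\qquad\text{for all comparisons }c,
$$

for some unknown $\theta$. We may assume that the $\phi_c$ span $\mathbb R^d$. Polymatrix games have $d\le n^2m^2$. Graphical games on a known graph of degree $k$ have $d\le nm^{k+1}$.

### 4.2 A Design Problem

**Proposition 2 (Learning a Linear Class).** *A deterministic principal learns any linear class of dimension $d$ whenever*

$$
T\ge\Big(104d+13\sum_im_i\Big)\frac{\sqrt{2d}\,R}{\varepsilon}.
$$

*Proof.* Choose $v_1,\dots,v_{2d}$ among the $\phi_c$, with repetition allowed, to maximize the determinant of $V=\sum_kv_kv_k^\top$. Then $V$ is invertible. Put $h(v)=v^\top V^{-1}v$. Since $\sum_kh(v_k)=d$, some $v_k$ has $h(v_k)\le1/2$. Replacing it by $\phi_c$ multiplies the determinant by

$$
(1-h(v_k))(1+h(\phi_c))+(v_k^\top V^{-1}\phi_c)^2.
$$

This factor is at most $1$, so $h(\phi_c)\le1$ for every $c$.

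Now $\phi_c=\sum_k\alpha_kv_k$ with $\alpha_k=v_k^\top V^{-1}\phi_c$, and $\sum_k\alpha_k^2=h(\phi_c)\le1$. Apply Proposition 1 to the $2d$ chosen comparisons with $\gamma=\varepsilon/\sqrt{2d}$. Combining their estimates with the weights $\alpha_k$ gives $\Delta_c$ within $\gamma\|\alpha\|_1\le\varepsilon$. ∎

### 4.3 A Matching Lower Bound

The factor $\sqrt d$ above comes from extrapolation. To show that it is needed, we look for a change of parameters that barely affects any regret.

**Lemma 2.** *There is an absolute constant $K$ with the following property. For any $w_1,\dots,w_N\in\mathbb R^d$ of Euclidean norm at most $\sqrt d$, there is $\theta$ with $\|\theta\|_1=1$ and*

$$
\max_{k\le N}\Big|\sum_{r\le k}\langle w_r,\theta\rangle\Big|\le\frac{KN}{d^{3/2}}.
$$

*Proof.* If $N<d$, take $\theta$ orthogonal to all the $w_r$. Assume $N\ge d$.

For $j\in\mathbb Z$, let $p_j$ be the probability that a standard normal variable has absolute value at most $2^{-j-|j|/2}$. Then $\ln(1/p_j)$ is $O(1+j)$ for $j\ge0$, and $O(\exp(-2^{|j|-1}))$ for $j<0$. Hence

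$$
S=1+\sum_{j\in\mathbb Z}2^{-j}\ln(1/p_j)
$$

is finite. Let $L$ be a power of two with $SN/d\le L<2SN/d$.

Let $g$ be a standard Gaussian vector in $\mathbb R^d$. For each dyadic interval $I\subseteq\{1,\dots,N\}$, write its length as $2^jL$ and consider the event

$$
E_I=\Big\{\Big|\sum_{r\in I}\langle w_r,g\rangle\Big|\le2^{-|j|/2}L\sqrt d\Big\}.
$$

The sum has standard deviation at most $2^jL\sqrt d$, so $\Pr(E_I)\ge p_j$. There are at most $N/(2^jL)$ intervals of this length. Šidák's inequality (1967) states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Therefore

$$
\Pr\Big(\bigcap_IE_I\Big)\ge e^{-SN/L}\ge e^{-d}.
$$

Bounding the Gaussian density by its maximum, we also have

$$
\Pr(\|g\|_1\le d/10)\le(2\pi)^{-d/2}\frac{(d/5)^d}{d!}\le\Big(\frac e{5\sqrt{2\pi}}\Big)^d<e^{-d}.
$$

So some $g$ lies in every $E_I$ and has $\|g\|_1>d/10$. Each prefix $\{1,\dots,k\}$ is a disjoint union of dyadic intervals of distinct lengths. Its sum is thus at most $L\sqrt d\sum_j2^{-|j|/2}\le6L\sqrt d$ in absolute value. Take $\theta=g/\|g\|_1$ and $K=120S$. ∎

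Consider $n=d+1$ agents with two actions each. For $\|\theta\|_1\le1/2$, the *star game* $U^\theta$ is defined by

$$
U^\theta_n(a)=\frac12+a_n\sum_{j\le d}\theta_j(2a_j-1),\qquad U^\theta_j\equiv\frac12\quad(j\le d).
$$

These are polymatrix games, and they form a linear class of dimension $d$.

**Proposition 3 (Star Games).** *Assume (2) and $\varepsilon\le1/10$. If $T\le d^{3/2}R/(80K\varepsilon)$, no deterministic principal learns the star games.*

*Proof.* Let all agents run Hedge for $U^0$. The play is deterministic, and all regrets in $U^0$ are at most $H$. Let $z^t\in[-1,1]^d$ have coordinates $2x_j^t(1)-1$.

Evaluate the same play in $U^\theta$. Only the regret of agent $n$ changes. Against the action $b\in\{0,1\}$, round $t$ contributes an additional

$$
\langle w_{t,b},\theta\rangle,\qquad\text{where }w_{t,b}=(b-x_n^t(1))\,z^t.
$$

Group these $2T$ vectors by the pair $(s_n^t,b)$, order each group by time, and concatenate the groups. Each additional regret is a difference of two prefix sums of this list.

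Apply Lemma 2 and rescale so that $\|\theta\|_1=5\varepsilon$. The additional regret is at most $20K\varepsilon T/d^{3/2}\le R/4$. By (3), all regrets stay at most $R/2$ in both $U^0$ and $U^\theta$. Choosing each $a_j$ according to the sign of $\theta_j$ gives a comparison that differs by $5\varepsilon$. Lemma 1 applies. ∎

**Corollary 2.** *Let $R=C\sqrt T$ with $C\ge20B$, and let $\varepsilon\le1/10$. Every linear class of dimension $d$ with $\sum_im_i=O(d)$ can be learned in $O(d^3C^2/\varepsilon^2)$ rounds. For star games, deterministic principals need $\Omega(d^3C^2/\varepsilon^2)$ rounds.*

## 5 Conclusion

Learning a game from no-regret agents costs a constant times $R/\varepsilon$ rounds for each entry of the utility table. Because the regret allowance itself grows with the horizon, this gives the rate $\Theta(n^2M^2C^2/\varepsilon^2)$ and answers the question of Zhang, Lin, Chen and Sandholm.

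Some finer questions remain. We have not determined whether the factor $n^2$ is needed when $\varepsilon>1/(80nm^2)$, or when the agents cannot coordinate. We have not optimized the number of signals. Finally, the lower bound of Section 4 covers only deterministic principals.

## Appendix

### A.1 Proof of Proposition 1

**Step 1: Few Batches Are Discarded.** Under the standing signal for $a_j$, that action beats every other action of agent $j$ by at least $1$, whatever the others play. By (1), the sum of $1-x_j^t(a_j)$ over all rounds with this signal is at most $R$. The total disobedience over the run is therefore at most $R\sum_jm_j$. A discarded batch uses more than $R$ of it, so at most $\sum_jm_j-1$ batches are discarded.

**Step 2: The Other Batches Are Correct.** Fix a batch for $(i,a)$ with $D\le R$, and let $\Delta$ be the value of the comparison. Put $v(b)=U_i(b,a_{-i})+P_i(b)$, so that $v(a_i)-v(0)=\Delta-\tau$. For every action $b$,

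$$
|U_i(b,x_{-i}^t)-U_i(b,a_{-i})|\le\sum_{j\ne i}\big(1-x_j^t(a_j)\big).
$$

The signal of agent $i$ is used only in this batch. Hence (1) gives

$$
\sum_t\Big(\max_bv(b)-\langle v,x_i^t\rangle\Big)\le R+2D\le3R. \tag{4}
$$

Suppose $\Delta>\tau+w/4$. Then action $0$ is suboptimal for $v$ by more than $w/4$. By (4), $\sum_tx_i^t(0)\le12R/w<L/2$, so the upper endpoint is not moved.

Suppose $\Delta<\tau-w/4$. Then $v(0)>v(a_i)+w/4$. One of these two actions is paid $2$, so $v(0)\ge2$, while every remaining action has value at most $1$. As $w\le2$, every action other than $0$ is suboptimal by more than $w/4$. By (4), $\sum_t(1-x_i^t(0))<L/2$, so the lower endpoint is not moved.

If $|\Delta-\tau|\le w/4$, either update keeps $\Delta$ in the interval. The interval thus always contains $\Delta$, and its final midpoint is within $\gamma$ of $\Delta$.

**Step 3: Counting Rounds.** Since $R\ge1$ and $2\gamma<w\le2$, every batch has length $L\le26R/w<13R/\gamma$. Each retained batch multiplies $w$ by $3/4$. The retained batches for one comparison therefore have total length at most

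$$
\frac{13R}\gamma\sum_{k\ge0}(3/4)^k=\frac{52R}\gamma.
$$

At any time, the discarded batches together with the full batch in progress have length at most $(13R/\gamma)\sum_jm_j$, by Step 1. So the algorithm finishes within the stated number of rounds. Each agent is paid at most $2$ per round. Any remaining rounds use a new signal and no payments. ∎

### A.2 Proof of Theorem 1(a) and (b)

For (a), apply Proposition 1 to all comparisons with $\gamma=\varepsilon$, using $q\le nM$ and $\sum_im_i\le nM$.

For the lower bounds, let $U^{i,a}$ be the game obtained from $U$ by lowering the single entry $U_i(a)$ by $5\varepsilon$. Some comparison then changes by $5\varepsilon$. On a fixed play, only the regret of agent $i$ changes. Her term for round $t$ against an action $b$ increases by

$$
5\varepsilon\,x^t_{-i}(a_{-i})\big(x_i^t(a_i)-\mathbf 1\{b=a_i\}\big)\le5\varepsilon\,x^t(a). \tag{5}
$$

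For (b), let all agents run Hedge for $U$, and put $N(a)=\sum_tx^t(a)$. Since $\sum_aN(a)=T$, some profile has $\mathbb EN(a)\le T/M$. By Markov's inequality,

$$
\Pr\big(5\varepsilon N(a)>R/4\big)\le\frac{20\varepsilon T}{MR}<\frac13.
$$

Outside this event, (3) and (5) show that all regrets in $U$ and in $U^{1,a}$ are at most $H+R/4\le R/2$. Lemma 1 applies. ∎

### A.3 Proof of Theorem 1(c)

Fix a principal who learns the class of all games.

**Step 1: A Game with Complementary Actions.** Let $\lambda=1/(8nm^2)$, so that $\lambda\ge10\varepsilon$. Define

$$
U_i(a)=\frac14+\frac14\mathbf 1\{a_i=0\}+\lambda a_i\sum_{j\ne i}a_j.
$$

The last term lies in $[0,1/8]$, so $U$ and every $U^{i,a}$ take values in $[0,1]$. The function

$$
\Phi(a)=\frac14\sum_i\mathbf 1\{a_i=0\}+\lambda\sum_{i<j}a_ia_j
$$

is a potential for $U$: the difference $\Phi-U_i$ does not depend on $a_i$.

**Step 2: The Agents' Behavior.** Let $\mathcal G_t$ denote the earlier rounds together with the signals of round $t$. The agents do not see $P^t$, but the principal's strategy determines $\bar P_i^t=\mathbb E[P_i^t\mid\mathcal G_t]$. Where this is undefined, set it to zero. Define

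$$
Z_i^t(s,b)=\sum_{r\le t:\ s_i^r=s}\langle P_i^r-\bar P_i^r,\ e_b-x_i^r\rangle.
$$

All agents start *active*. Agent $i$ *retires* at the end of the first round in which some $Z_i^t(s,b)$ exceeds $R/4$. From then on she runs Hedge afresh for $U$.

In round $t$, the retired agents' strategies $x^t_{\rm ret}$ are determined first. The active agents then play a pure profile $y^t$ that maximizes

$$
F^t(y)=\Phi(y,x^t_{\rm ret})+\sum_{i\text{ active}}\bar P_i^t(y_i),
$$

with ties broken in a fixed order. Call this behavior $\pi$. Note that $x^t$ is determined by $\mathcal G_t$.

For an active agent, let

$$
g_i^t(b)=F^t(y^t)-F^t(b,y^t_{-i})\ge0.
$$

Her regret term in $U$ against $b$ equals $-g_i^t(b)$ plus the increment of $Z_i(s_i^t,b)$. That increment is at most $2B$. By (3), every regret in $U$ is at most

$$
R/4+2B+H\le R/2 \tag{6}
$$

on every play. In particular, $\pi$ is admissible for $U$. All probabilities below refer to the play of the principal against $\pi$.

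**Step 3: Retirement Is Rare.** Fix an agent $i$, let $\eta=R/(4B^2T)$, and put

$$
\Psi_t=m+\sum_{s,b}\big(\cosh(\eta Z_i^t(s,b))-1\big).
$$

In round $t$, only the $m_i$ terms with $s=s_i^t$ change. Before the round, their hyperbolic cosines sum to at most $\Psi_{t-1}$. Given $\mathcal G_t$, each increment of $Z_i$ has mean zero and lies in an interval of length $2B$. By Hoeffding's lemma, each of these hyperbolic cosines grows in expectation by a factor of at most $e^{\eta^2B^2/2}$. Hence

$$
\mathbb E[\Psi_t\mid\mathcal G_t]\le e^{\eta^2B^2/2}\,\Psi_{t-1}.
$$

Retirement forces $\Psi_t\ge e^{\eta R/4}/2$ for some $t\le T$. The maximal inequality for the nonnegative supermartingale $e^{-t\eta^2B^2/2}\Psi_t$, together with (2), gives

$$
\Pr(i\text{ retires})\le2m\exp\Big(-\frac{R^2}{32B^2T}\Big)\le2m^{-11.5}<0.001.
$$

By Markov's inequality, more than $n/4$ agents retire with probability at most $0.004$.

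**Step 4: At Most Two Agents Are Tested in a Round.** Call an active agent $i$ *tested* in round $t$ if $g_i^t(b_i)<5\varepsilon$ for some $b_i\ne y_i^t$.

Suppose that three agents are tested. For two of them, say $i$ and $j$, the nonzero integers $b_i-y_i^t$ and $b_j-y_j^t$ have the same sign. Changing both actions changes $F^t$ by

$$
-g_i^t(b_i)-g_j^t(b_j)+\lambda(b_i-y_i^t)(b_j-y_j^t)>\lambda-10\varepsilon\ge0.
$$

This contradicts the choice of $y^t$.

**Step 5: Some Entry Is Seldom Tested.** Call a profile *heavy* if at least $n/2$ of its coordinates are nonzero. In a uniformly random profile, the coordinates are independent and each is nonzero with probability at least $1/2$. So at least $M/2$ profiles are heavy.

Call round $t$ *costly* if at most $n/4$ agents have retired before it and $x^t(a)>0$ for some heavy $a$. Let $T'$ be the number of costly rounds. For an agent $i$ and a heavy profile $a$, define

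$$
N(i,a)=\sum_{t\text{ costly}}x^t(a)\,\mathbf 1\{i\text{ is tested in round }t\}.
$$

By Step 4, $\sum_{i,a}N(i,a)\le2T'$. There are at least $nM/2$ pairs, so we can fix one with

$$
\mathbb EN(i,a)\le\frac{4\,\mathbb ET'}{nM}. \tag{7}
$$

**Step 6: Hiding That Entry.** Suppose that $\mathbb ET'\le nMR/(320\varepsilon)$. By (7) and Markov's inequality, $5\varepsilon N(i,a)>R/4$ with probability at most $1/4$. By Step 3, the following three statements hold together with probability at least $0.745$:

- agent $i$ never retires;
- at most $n/4$ agents retire;
- $5\varepsilon N(i,a)\le R/4$.

On this event, every round with $x^t(a)>0$ is costly.

Consider the regret term of agent $i$ in $U^{i,a}$, in round $t$ and against $b$, with the increment of $Z_i$ removed. It is zero if $b=y_i^t$. Otherwise, by (5), it is at most

$$
-g_i^t(b)+5\varepsilon\,x^t(a).
$$

This is nonpositive if $i$ is not tested, and at most $5\varepsilon\,x^t(a)$ if she is. Since she never retires, $Z_i$ stays at most $R/4$. Her regret in $U^{i,a}$ is therefore always at most

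$$
R/4+5\varepsilon N(i,a)\le R/2.
$$

The other regrets in $U^{i,a}$, and all regrets in $U$, are at most $R/2$ by (6). By Lemma 1, the principal does not learn $\{U,U^{i,a}\}$, a contradiction. Hence

$$
T\ge\mathbb ET'>\frac{nMR}{320\,\varepsilon}. \tag{8}
$$

**Step 7: Payments.** In a costly round, at least $n/2-n/4=n/4$ active agents play a nonzero action. For each of them, action $0$ has utility higher by at least $1/4-1/8=1/8$. Since $g_i^t(0)\ge0$ and payments are nonnegative, $\bar P_i^t(y_i^t)\ge1/8$.

Whether a round is costly is determined by $\mathcal G_t$, and the conditional expected payment in a costly round is at least $n/32$. By (8), the expected total payment against $\pi$ is at least

$$
\frac n{32}\,\mathbb ET'\ge\frac{n^2MR}{10240\,\varepsilon}.
$$

This completes the proof. ∎
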